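# WORST-CASE NOISE AMPLIFICATION IN CONVEX LOW-TUBAL-RANK TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tubal nuclear norm minimization completes an incoherent tensor exactly from a number of random entries close to its degrees of freedom. We study how much its minimizers can amplify worst-case noise. For a $d\times d\times d_3$ tensor of tubal rank $r$ and incoherence $\mu$, let $\kappa=\mu rd_3$. With $\kappa^2d$ entries, up to logarithmic factors, the Dantzig selector and the $l_2$-constrained estimator amplify noise by at most a polynomial in $\kappa$ and $\log d$, at every noise level and condition number. With $\kappa^{a}d$ entries, where $1<a<2$ and $\kappa$ is superpolylogarithmic and subpolynomial in $d$, the amplification is at most $d^{1/a-1/2+o(1)}$, and explicit tensors attain this exponent. The lower bound holds for every minimizer and uses small noise chosen after the sample. This noise satisfies the usual tuning conditions of the $l_2$-constrained and penalized estimators. For the Dantzig selector it may exceed the tuning parameter by a factor $1+o(1)$. The results include matrix completion as the case $d_3=1$.

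***Index Terms***— Dantzig selector, tensor completion, matrix completion, tubal nuclear norm, adversarial noise

## 1. INTRODUCTION

The tensor singular value decomposition (t-SVD) [2] carries much of low-rank matrix theory over to three-way data. Without noise, minimizing the tubal nuclear norm (TNN) recovers an incoherent tensor from $O(rdd_3\log^2(dd_3))$ random entries [3, 4]. For matrices, the optimal order $\mu rd\log d$ was recently established [5, 6].

The noisy problem is less well understood. Wang, Song, Wu, Lai and Jin [1] introduced the tensor Dantzig selector and compared it with the $l_2$-constrained estimator. As they note, their completion bound does not vanish with the noise. For matrices, Candès and Plan [7] proved a bound proportional to the size of an arbitrary noise, but it exceeds the ideal error by a factor $\sqrt d$. Krahmer and Stöger [8] showed that a dimension factor is unavoidable among feasible points whose nuclear norm is at most that of the truth. Their bad points are not shown to be minimizers.

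Optimal bounds are known for the penalized matrix estimator under independent random noise, with conditions on the condition number and the signal-to-noise ratio [9]. Kelner et al. [10] obtained dimension-free amplification with a different algorithm, for noise fixed before sampling. They point out that no such guarantee was known for the semidefinite programs.

In this paper, we analyze the minimizers themselves. Exact recovery needs about $\kappa=\mu rd_3$ observations per slice, whereas worst-case stability can need about $\kappa^2$.

- Above $\kappa^2$ observations per slice, up to logarithms, the factor $\sqrt d$ can be replaced by a power of the number of observations per slice. For the Dantzig selector it can be replaced by $\kappa\log(2dd_3)$ (Theorem 1).
- With $\kappa^{a+o(1)}$ observations per slice, $1\le a<2$, the worst-case amplification is $d^{1/a-1/2+o(1)}$ (Theorems 2 and 3). This holds in the regime (14), where $(\log d)^{\omega(1)}\le\kappa\le d^{o(1)}$ and exact recovery succeeds.

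For $a=1$ and $d_3=1$, the exponent of Candès and Plan is therefore attained by the actual solution of their program. For tensors, the instability already occurs at tubal rank one. The lower bounds concern small noise that depends on the sample, and make no claim about independent noise.

## 2. NOTATIONS AND PRELIMINARIES

Table 1 collects the notation. Absolute constants $C$ may change from line to line. *W.h.p.* means with probability at least $1-n^{-5}$. Enlarging constants allows polynomially many such events to be intersected.

Table 1: Main notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $L\in\mathbb R^{d\times d\times m}$ | true tensor, $m=d_3$ | $n,\ \ell$ | $dm,\ \log(2n)$ |
| $p$ | sampling rate | $N$ | $pd^2m$ |
| $\Delta=pn=N/d$ | mean samples per slice | $\kappa$ | $\mu rm$ |
| $\beta$ | $\mu r/d=\kappa/n$ | $\rho$ | $\beta/p=\kappa/\Delta$ |

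**Definition 1 (t-product and norms [2, 4]).** Identify a tensor $Z$ with the matrix whose $((i,u),(j,v))$ entry is $Z_{i,j,u-v}$, for $u,v\in\mathbb Z_m$. The t-product becomes the matrix product. Let $\operatorname{tr}$ be the trace divided by $m$, and let $|Z|=(Z^\top Z)^{1/2}$. Then $\langle Z,Z'\rangle=\operatorname{tr}Z^\top Z'$ is the entrywise inner product of tensors, with norm $\|\cdot\|_F$. The TNN is $\|Z\|_\star=\operatorname{tr}|Z|$. Its dual, the tensor spectral norm $\|Z\|$, is the operator norm. The tubal rank is the largest rank of a frontal slice after Fourier transformation along the third mode.

We call the $d$ horizontal and $d$ lateral slices *vertices*, and write $Z_v$ for the slice of $Z$ at $v$. Its norm $\|Z_v\|_F$ is the Euclidean norm of any corresponding row or column of the matrix. Hence
$$\|Z_v\|_F\le\|Z\|,\qquad \|Z\|_F\le\sqrt d\,\|Z\|,\qquad \|Z\|\le\sqrt m\,\|Z\|_F .$$
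For square tensors, $Z_{ii}$ means $Z_{i,i,0}$.

**Definition 2 (incoherence).** Let $L\ne0$ have tubal rank at most $r$. Let $E$ be its polar factor, and let $\Pi_1,\Pi_2$ project onto its column and row spaces. We call $L$ *$\mu$-incoherent*, $\mu\ge1$, if the diagonal entries of both projectors are at most $\beta$. The tangent space $T$ is defined by $P_{T^\perp}Z=\Pi_1^\perp Z\Pi_2^\perp$.

We use the matrix Bernstein inequality [11]. Let $Z_k$ be independent centered matrices of dimensions polynomial in $n$. Suppose that $\|Z_k\|\le b$ and that $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $\mathsf v$. Then w.h.p.
$$\Big\|\sum Z_k\Big\|\le C(\sqrt{\mathsf v\ell}+b\ell).\tag{1}$$
Without boundedness, (1) holds in expectation with $b^2=\mathbb E\max_k\|Z_k\|^2$ [12].

## 3. NOISE AMPLIFICATION OF THE CONVEX ESTIMATORS

Fix a $\mu$-incoherent tensor $L$. Each entry belongs to $\Omega$ independently with probability $p$. We regard $e=(i,j,k)\in\Omega$ as an *edge* between the vertices $i$ and $j$ of a bipartite multigraph. The observation is $Y=P_\Omega L+\Xi$, where $\Xi$ is any tensor supported on $\Omega$. We consider three estimators:
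$$\begin{aligned}
&\text{Dantzig:}&&\min\|A\|_\star\ \text{ s.t. }\ \|Y-P_\Omega A\|\le\lambda,\\
&l_2\text{-Con:}&&\min\|A\|_\star\ \text{ s.t. }\ \|Y-P_\Omega A\|_F\le\varepsilon,\\
&\text{Lasso:}&&\min\tfrac12\|Y-P_\Omega A\|_F^2+\lambda\|A\|_\star,\quad\lambda>0.
\end{aligned}$$
If $p^{-1/2}P_\Omega$ were a restricted isometry, their errors would be $O(\sqrt r\lambda/p)$, $O(\varepsilon/\sqrt p)$ and $O(\sqrt r\lambda/p)$ under the usual tuning. These are our benchmarks.

Call $A$ *minimal* if it has the least TNN among tensors that agree with it on $\Omega$. Equivalently, some $G\in\partial\|A\|_\star$ is supported on $\Omega$. Every solution $\hat L$ of the three programs is minimal. Define
$$\mathrm{Amp}=\sup_{A\ne L\text{ minimal}}\frac{\sqrt p\,\|A-L\|_F}{\|P_\Omega(A-L)\|_F}.$$
The Lasso residual also has spectral norm at most $\lambda$. Therefore
$$\|\hat L-L\|_F\le\mathrm{Amp}\cdot\begin{cases}(\varepsilon+\|\Xi\|_F)/\sqrt p&(l_2\text{-Con}),\\ \sqrt\Delta\,(\lambda+\|\Xi\|)/p&(\text{Dantzig, Lasso}).\end{cases}\tag{2}$$

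### 3.1. Three Lemmas

The first lemma is Gross's golfing scheme [13], with slice norms as in Chen [14]. We need it for a general target.

**Lemma 1.** *Let $T$ be the tangent space of two fixed projector tensors $\Pi_1,\Pi_2$ of side at most $d$, with diagonal entries at most $\beta$, where $\beta\ge1/n$. Suppose $p\ge C\beta\ell^2$. Fix $Z\in T$ and put $\nu(Z)=\max\{\|Z\|,\ \beta^{-1/2}\max_v\|Z_v\|_F\}$. W.h.p.*
$$\|p^{-1}P_TP_\Omega P_T-P_T\|\le1/4,\tag{3}$$
*and some $G$ supported on $\Omega$ satisfies*
$$P_TG=Z,\qquad\|G-Z\|\le C\sqrt{\beta\ell/p}\;\nu(Z),\qquad\|G\|_F\le C\|Z\|_F/\sqrt p .$$

*Proof.* The projection of a standard basis tensor onto $T$ has squared norm at most $2\beta$. So (1) gives (3) at any rate above $C\beta\ell$.

Let $J=\lceil\ell\rceil$ and $p_t=\frac p2(2^{-t}+1/J)$ for $1\le t\le J$. Since $\sum p_t\le p$, we can couple independent samples $\Omega_t$ of these rates inside $\Omega$. Put
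$$Z_0=Z,\qquad M_t=(p_t^{-1}P_{\Omega_t}-I)Z_{t-1},\qquad Z_t=-P_TM_t .$$
Every $Z'\in T$ equals $\Pi_1Z'+Z'\Pi_2-\Pi_1Z'\Pi_2$, so its entries are at most $3\beta\nu(Z')$ in magnitude. Condition on $Z_{t-1}$ and scale it so that $\nu(Z_{t-1})=1$. Then (1), with $\mathsf v=\beta/p_t$ and $b=3\beta/p_t$, gives
$$\|M_t\|\le C\sqrt{\beta\ell/p_t}.\tag{4}$$
For the vector $(M_t\Pi_2)_i$, take $\mathsf v=\beta^2/p_t$ and $b=3\beta^{3/2}/p_t$. Its norm is at most $\sqrt\beta$ times the right side of (4). Now use $P_TM_t=M_t\Pi_2+\Pi_1M_t\Pi_2^\perp$, and argue symmetrically for lateral slices. This gives $\nu(Z_t)\le\nu(Z_{t-1})/4$. Also $\|Z_t\|_F\le\|Z_{t-1}\|_F/4$, by (3) for $\Omega_t$.

Take $G=\sum_tp_t^{-1}P_{\Omega_t}Z_{t-1}+P_\Omega(P_TP_\Omega P_T)^{-1}Z_J$. Its tangent part telescopes to $Z$. The $t$-th term has normal part $P_{T^\perp}M_t$ and Frobenius norm at most $\sqrt{2/p_t}\|Z_{t-1}\|_F$. Both resulting series converge geometrically. The last term meets both bounds because $4^{-J}\le1/n$. ∎

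Taking $Z=E$ gives, for $\Delta\ge C\kappa\ell^2$, a tensor $G_0$ supported on $\Omega$ with
$$P_TG_0=E,\qquad\|P_{T^\perp}G_0\|\le\tfrac12,\qquad\|G_0\|_F\le C\sqrt{r/p}.\tag{5}$$

**Lemma 2.** *If $\Delta\ge C\ell$, then w.h.p.:*

*(a) all degrees are at most $2\Delta$;*

*(b) any sets $I,J$ of horizontal and lateral vertices are joined by at most $C(pm|I||J|+\ell|I|+\ell|J|)$ edges;*

*(c) the $d\times d$ matrix $\mathsf A$ of edge multiplicities satisfies $\|\mathsf A-pm\mathbf 1\mathbf 1^\top\|\le C\sqrt{\Delta\ell}$.*

*Proof.* Part (a) is Chernoff's bound, and (c) follows from (1). A binomial variable exceeds $t$ with probability at most $2^{-t}$ when $t$ is at least six times its mean. A union bound over the at most $d^{|I|+|J|}$ pairs of given sizes proves (b). ∎

For the rest of this section, assume (3), (5) and the conclusions of Lemma 2. Let $A$ be minimal, with subgradient $G$ supported on $\Omega$. Write
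$$H=A-L,\quad X=P_{T^\perp}H,\quad\delta=\|P_\Omega H\|_F,\quad h=\sqrt p\,\|H\|_F,$$
$$q_i=(\Pi_1^\perp|A^\top|\Pi_1^\perp)_{ii},\qquad q_j=(\Pi_2^\perp|A|\Pi_2^\perp)_{jj}.$$
Part (c) of the next lemma is where a minimizer differs from an arbitrary point of the descent cone.

**Lemma 3.** *(a) $X_{ijk}^2\le q_iq_j$. In particular, $\|X\|_F\le\sqrt m\|q\|_1$.*

*(b) $\|q\|_1\le8\sqrt d\,\delta$. If $\|A\|_\star\le\|L\|_\star$, then $\|q\|_1\le C\sqrt{r/p}\,\delta$.*

*(c) For each horizontal vertex $i$, and symmetrically for lateral vertices,*
$$q_i\le\langle G_i,(\Pi_1^\perp H)_i\rangle+\sqrt\beta\,\|(\Pi_1^\perp H)_i\|_F .$$

*Proof.* The tensor $\Sigma=\begin{pmatrix}|A^\top|&A\\A^\top&|A|\end{pmatrix}$ is positive semidefinite. Its compression by $\Pi_1^\perp\oplus\Pi_2^\perp$ has diagonal $q$ and off-diagonal block $X$. This proves (a).

By (5), $\begin{pmatrix}I&-G_0\\-G_0^\top&I\end{pmatrix}\succeq\frac12(\Pi_1^\perp\oplus\Pi_2^\perp)$. Pairing with $\Sigma$ gives
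$$\|q\|_1\le4\big(\|A\|_\star-\|L\|_\star-\langle G_0,H\rangle\big).$$
Moreover $\|A\|_\star-\|L\|_\star\le\langle G,H\rangle$. Both $G$ and $G_0$ are supported on $\Omega$ and have Frobenius norm at most $\sqrt d$. Together with (5), this proves (b).

Finally, $|A^\top|=GA^\top$ and $\Pi_1^\perp A=\Pi_1^\perp H$. Thus $q_i=\langle(G-\Pi_1G)_i,(\Pi_1^\perp H)_i\rangle$. Since $\|(\Pi_1G)_i\|_F\le\sqrt\beta$, (c) follows. ∎

Applying (3) to $H-X$ and using Lemma 3(a) gives
$$h^2\le C\Big(\delta^2+pm\|q\|_1^2+\sum_{(i,j,k)\in\Omega}q_iq_j\Big).\tag{6}$$
The last sum is at most $m\|q\|_1^2$. Hence
$$\mathrm{Amp}\le C\sqrt n\qquad\text{when }\Delta\ge C\kappa\ell^2.\tag{7}$$
This is the tensor form of the bound in [7], and it includes exact recovery.

### 3.2. Worst-Case Performance

#### 3.2.1. Above the Quadratic Threshold

**Theorem 1.** *Let $L$ be $\mu$-incoherent and let $\Delta\ge C\kappa\ell(\kappa+\ell)$. W.h.p. $\mathrm{Amp}\le C\sqrt\Delta$, and the following hold simultaneously for all noise tensors.*

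*(a) If $\|\Xi\|_F\le\varepsilon$, every $l_2$-Con solution satisfies $\|\hat L-L\|_F\le C(\Delta\ell)^{1/4}\varepsilon/\sqrt p$.*

*(b) If $\|\Xi\|\le\lambda$, every Dantzig solution satisfies $\|\hat L-L\|_F\le C\kappa\ell\sqrt r\lambda/p$.*

*Proof.* Let $\delta_v=\|(P_\Omega H)_v\|_F$. Since $G$ is supported on $\Omega$, we have $\langle G_i,H_i\rangle\le\delta_i$. Also
$$|\langle G_i,(\Pi_1H)_i\rangle|=|(GH^\top\Pi_1)_{ii}|\le\sqrt\beta\,\|(GH^\top)_i\|_F .$$
Write $q=q'+q''$ with $q'_v=\min(q_v,\delta_v)$. Lemma 3(c) now gives
$$\|q'\|_2\le\sqrt2\,\delta,\qquad\|q''\|_2\le C\sqrt\beta\,\|H\|_F=C\sqrt\rho\,h .$$
Put $Q=\sum_\Omega q_i'q_j'$. We bound the other three products by Lemma 2(c), a device from [15]:
$$\sum_\Omega q_iq_j\le Q+pm\|q\|_1^2+C\sqrt{\kappa\ell}\,\delta h+C\kappa\sqrt{\ell/\Delta}\,h^2 .$$
The hypothesis lets us absorb the terms containing $h$ into the left side of (6). Thus
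$$h^2\le C\big(\kappa\ell\,\delta^2+pm\|q\|_1^2+Q\big).\tag{8}$$
Lemma 2(c) also gives $Q\le pm\|q\|_1^2+C\sqrt{\Delta\ell}\,\delta^2$, and $\kappa\ell\le\sqrt{\Delta\ell}$. By Lemma 3(b), $pm\|q\|_1^2$ is at most $64\Delta\delta^2$ in general, and at most $C\kappa\delta^2$ when $\|A\|_\star\le\|L\|_\star$. The bound on $\mathrm{Amp}$ and part (a) follow.

For (b), $q'_v\le\|P_\Omega H\|\le2\lambda$. Integrating Lemma 2(b) over the level sets of $q'$ gives $Q\le C(pm\|q\|_1^2+\ell\lambda\|q\|_1)$.

Since $\|A\|_\star\le\|L\|_\star$, we have $\|X\|_\star\le|\langle E,H\rangle|\le\sqrt r\|H\|_F$. Also $\|P_TH\|_\star\le\sqrt{2r}\|H\|_F$. With $b=\lambda\sqrt{r/p}$, it follows that $\delta^2\le2\lambda\|H\|_\star\le5bh$. Now (8) yields
$$h^2\le C(\kappa\ell\delta^2+\ell b\delta)\le C\kappa\ell(bh+b^2).$$
Therefore $h\le C\kappa\ell b$. ∎

For independent $\mathcal N(0,\sigma^2)$ noise, the choice $\lambda=C\sigma\sqrt{\Delta\ell}$ satisfies $\|\Xi\|\le\lambda$ w.h.p., by Lemma 2(a) and the Gaussian series bound [11]. Part (b) then gives
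$$\frac{\|\hat L-L\|_F^2}{d^2m}\le C(\kappa\ell)^2\,\sigma^2\,\frac{rdm\,\ell}{N}.$$
Up to the factor $(\kappa\ell)^2$, this is the rate of [1, Theorem 1] without its dependence on the entry bound. It needs no assumption on the singular values of $L$.

#### 3.2.2. Below the Quadratic Threshold

With fewer samples, the absorption step above fails in $l_2$. It can be restored in an $l_s$ norm over the vertices.

**Theorem 2.** *For each $s\in(1,2)$ there is a constant $C_s$ with the following property. If $L$ is $\mu$-incoherent and $\Delta^{1/s}\ge C_s\kappa\ell^{C_s}$, then w.h.p.*
$$\mathrm{Amp}\le\Delta^{C_s}\,d^{1/s-1/2}.$$

*Proof.* By (7) and scaling, we may take $\delta=1$. Decompose $H=R^0+R^1+R^2+X$, where
$$R^0=\Pi_1H\Pi_2,\qquad R^1=\Pi_1^\perp H\Pi_2,\qquad R^2=\Pi_1H\Pi_2^\perp .$$
For a horizontal vertex $v$ and an edge $e$ at $v$, put $w_v=\sqrt p\|R^1_v\|_F$ and $t_{v,e}=R^1_e$. For lateral vertices use $R^2$. Let $w_0=\sqrt p\|R^0\|_F$. Incoherence, and (3) applied to a single slice, give
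$$|t_{v,e}|\le\sqrt\rho\,w_v,\qquad\sum_{e\ni v}t_{v,e}^2\ge\tfrac12w_v^2,\qquad|R^0_e|\le\beta\|R^0\|\le\frac{\kappa w_0}{\sqrt{d\Delta}}.\tag{9}$$
On an edge $e=uv$,
$$t_{u,e}+t_{v,e}+X_e=(H-R^0)_e.\tag{10}$$
Set $f_v=\|(P_\Omega(H-R^0))_v\|_F+\sqrt\beta\|X_v\|_F$. By (3) and Lemma 3, $\|f\|_2\le C(\sqrt\kappa+w_0)$.

*Step 1: a small oriented set.* Define $\theta$ by $\theta^{1-1/s}=\Delta^{-2}$, so that $\theta\le\Delta^{-4}$. By Lemma 2(b), any $k\le d/\Delta$ vertices span at most $\Lambda k$ edges, where $\Lambda=C\ell$.

At most $\theta d$ vertices have $q_v>8/(\theta\sqrt d)$. Starting with them, repeatedly add any vertex with more than $2\Lambda$ edges into the current set. The edge bound prevents the set from doubling. The final set $S$ therefore has $|S|\le2\theta d$.

Every nonempty subset of $S$ has a vertex of internal degree at most $2\Lambda$. We can thus order $S$ so that each vertex has at most $2\Lambda$ edges to earlier ones. Place $S^c$ last. On an edge meeting $S$, call the earlier endpoint the *parent* and the later one the *child*. Every vertex has at most $2\Lambda$ edges to parents.

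*Step 2: the vertices outside $S$.* Let $\omega^2=w_0^2+\|w_{S^c}\|_2^2$. Obtain $\tilde R^1$ from $R^1$ by zeroing its horizontal slices in $S$, and $\tilde R^2$ from $R^2$ by zeroing its lateral slices in $S$. Then $\tilde H=R^0+\tilde R^1+\tilde R^2\in T$.

Restricted to the $m$ coordinates of one vertex, $\Pi_1$ has norm at most $\sqrt{m\beta}=\sqrt{\kappa/d}$. Since $\Pi_1R^1=0$, we get $\sqrt p\|\Pi_1\tilde R^1\|_F\le\sqrt{\kappa/d}\|w_S\|_1$. The same bound holds for $\tilde R^2\Pi_2$. The tensors $R^0$, $\Pi_1^\perp\tilde R^1$ and $\tilde R^2\Pi_2^\perp$ are orthogonal, so (3) gives
$$\omega\le C\|P_\Omega\tilde H\|_F+C\sqrt{\kappa/d}\,\|w_S\|_1 .$$
On edges avoiding $S$, $\tilde H=H-X$, and these entries have norm at most $C\sqrt\Delta/\theta$. By (9), the entries on the other edges have norm at most $C(\kappa\sqrt\theta+\sqrt{\Lambda\rho})\omega$. This last term can be absorbed.

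Put $M=(2d)^{1/s-1/2}$. Hölder's inequality now gives
$$\Phi:=M\omega+\|f\|_s+\|w_{S^c}\|_s+\|q_{S^c}\|_s\le CM\sqrt\Delta/\theta+C\sqrt\kappa\,\Delta^{-2}\|w\|_s.\tag{11}$$

*Step 3: bounding $w$ by $q$.* For $v\in S$, sum over the edges from $v$ to its children $u$ to define
$$c_v=\Big(\rho\sum w_u^2\Big)^{1/2},\qquad b_v=\sum q_u .$$
Each $u$ occurs at most $2\Lambda$ times in total. Since $s\le2$ and degrees are at most $2\Delta$,
$$\|c\|_s\le2\Lambda\sqrt\rho\,\|w\|_s,\qquad\|b\|_s\le4\Lambda\Delta^{1-1/s}\|q\|_s .$$
By (9), the edges to children carry at least $(\frac12-2\Lambda\rho)w_v^2\ge w_v^2/4$ of $\sum_et_{v,e}^2$. So (10) and Lemma 3(a) give $w_v/2\le f_v+c_v+\sqrt{q_vb_v}$. Taking norms and absorbing $c$,
$$\|w\|_s\le C\Phi+C\sqrt{\Lambda\Delta^{1-1/s}}\;\|q\|_s.\tag{12}$$

*Step 4: bounding $q$ by $w$.* For $v\in S$, Lemma 3(c) implies
$$q_v\le\sum_{e\ni v}|G_e|\,|t_{v,e}+X_e|+\sqrt\rho\,w_v+\sqrt\beta\|X_v\|_F .$$
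Recall that $\sum_{e\ni v}G_e^2\le1$. Define $\epsilon$ by $\Lambda(2\Lambda\epsilon^2)^{1-1/s}=1/4$. Call an edge *large* if $|G_e|>\epsilon$, and *small* otherwise.

Use (10) on edges to children and on large edges to parents. On small edges to parents $u$, use (9) and
$$\sum|G_e|\sqrt{q_vq_u}\le q_v/2+\Lambda\sum G_e^2q_u .$$
With both sums below taken over edges to parents, we obtain
$$q_v/2\le f_v+c_v+(2\Lambda+1)\sqrt\rho\,w_v+\sqrt\rho\sum_{\rm large}w_u+\Lambda\sum_{\rm small}G_e^2q_u .$$
Each vertex meets at most $\epsilon^{-2}$ large edges, so the first sum has $l_s$ norm at most $\epsilon^{-2}\|w\|_s$. For the second,
$$\sum_v\Big(\sum_{\rm small}G_e^2q_u\Big)^s\le(2\Lambda\epsilon^2)^{s-1}\sum_uq_u^s\sum_{e\ni u}G_e^2 .$$
The last term therefore has norm at most $\|q\|_s/4$. Consequently
$$\|q\|_s\le C\Phi+C\Lambda\epsilon^{-2}\sqrt\rho\,\|w\|_s.\tag{13}$$

Substitute (13) into (12). The coefficient of $\|w\|_s$ on the right is $C\Lambda^{3/2}\epsilon^{-2}(\kappa\Delta^{-1/s})^{1/2}$, which is at most $1/2$ by hypothesis. Hence $\|w\|_s\le C\Delta\Phi$. Since $\sqrt\kappa/\Delta$ is small, (11) then gives $\Phi\le CM\sqrt\Delta/\theta$. Finally, $h\le w_0+\|w\|_2+\sqrt{pm}\|q\|_1$ and $\|w\|_2\le\|w\|_s$. ∎

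## 4. SHARPNESS OF THE BOUNDS

Let $d\to\infty$, with $r$ a power of two (possibly 1), $2r\mid d$, and $\kappa=rm$. Assume
$$\frac{\log\kappa}{\log\log d}\to\infty,\qquad\kappa\ell^3\le\Delta=d^{o(1)},\qquad\frac{\log\Delta}{\log\kappa}\to a\in[1,2).\tag{14}$$

**The tensor.** Choose $\psi\in\mathbb R^m$ with unimodular Fourier transform and $\|\psi\|_\infty\le C\sqrt{\ell/m}$. By Hoeffding's inequality, such a vector is obtained from random symmetric signs as Fourier coefficients. Let $\mathsf H$ be an $r\times r$ Hadamard matrix. Split the vertices on each side into $r$ equal groups, labelled by $g(\cdot)$, and set
$$L_{ijk}=\frac{\sqrt r}{d}\,\mathsf H_{g(i),g(j)}\,\psi_k.\tag{15}$$
This tensor has tubal rank $r$ and $\mu=1$. All its nonzero singular values equal one, so $L=E$. Its projectors average over groups.

The entries of a slice split into $\kappa$ *cells* of size $d/r$, according to $k$ and the group of the other vertex. The space $T$ is spanned by the indicators of all cells. Let $\phi_c$ be the sum of $L$ over cell $c$. At each vertex,
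$$\sum_c\phi_c^2=1,\qquad|\phi_c|\le\phi:=C\sqrt{\ell/\kappa}.$$
Fix signs $\chi_v$ summing to zero in each group, and put $X^\circ_{ijk}=\chi_i\chi_j/n$.

**A hidden perturbation.** We construct a perturbation that vanishes on every observed entry near a root vertex. Its size decays with the distance from the root, so it is tiny where it is observed.

**Lemma 4.** *With probability $1-o(1)$, there are tensors $R\in T$ and $X\in T^\perp$, with $X_{ijk}=x_ix_j$, and a tensor $G$ supported on $\Omega$, with the following properties. Let $\hat E=L+X/\|X\|$, and let $\hat\Pi_1,\hat\Pi_2$ be its projectors.*

*(a) $\|P_\Omega(X-R)\|\le\zeta$, where $\zeta=d^{-1/a+o(1)}$.*

*(b) $\|\hat\Pi_1^\perp R\|_F\ge\frac12\sqrt{d/r}$.*

*(c) $G\hat\Pi_2=\hat\Pi_1G=\hat E$, and $\|G-\hat E\|+\|\hat E-L-X^\circ\|=o(1)$.*

*Proof. Step 1: exploration.* Let $t_*$ be the largest integer with $(2\Delta)^{t_*}\le d\Delta^{-4}$. Run a breadth-first search from a fixed horizontal root. Let $B$ consist of the layers $0,\dots,t_*-1$, and let $B^+$ also include layer $t_*$. Only entries meeting $B$ are revealed. Each revealed edge joins a *parent* to a *child* in the next layer.

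By Chernoff's bound, every cell of a vertex in $B$ contains between $1/(2\rho)$ and $2/\rho$ edges. Layer $t$ then has at most $(2\Delta)^t$ vertices. Call a cell of $v\in B$ *clean* if each of its edges leads to a child that has no other edge to a parent.

Condition on the search up to a layer obeying this size bound. The number of edges from an undiscovered vertex to this layer is binomial with mean at most 1. For $v$ in the layer, consider the events that an undiscovered vertex has an edge to $v$ and a second edge to the layer. They are independent, and their probabilities sum to at most $d(pm)^2d\Delta^{-4}\le1$.

Hence, w.h.p., every vertex has at most $C\ell$ edges to parents, and every $v\in B$ has at most $C\ell^2$ cells that are not clean. Since $\ell^2\phi^2\to0$,
$$\frac1{2\phi}\le\sum_{c\text{ clean at }v}|\phi_c|\le\sqrt\kappa.\tag{16}$$
Fix a search with these properties.

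*Step 2: the revealed edges.* Define $G^B$ on the edges meeting $B$, layer by layer. In each cell $c$ of $v\in B$, give the edges to children a common value, chosen so that the cell sum is $\phi_c$.

There are at least $1/(4\rho)$ such edges. Since $\ell\rho\to0$, induction gives $|G^B_e|\le8\phi\rho$. Split the edges according to the side of the parent, and apply Schur's test to each part. This gives
$$\|G^B\|\le C\phi\rho\sqrt{\Delta\ell}\le C\ell\sqrt\rho=o(1).$$

Set $x=1$ at the root. For $v\in B$, in order of layers, put
$$\xi_v=\Big(x_v-\sum_{e=uv,\ u\text{ parent}}G^B_ex_u\Big)\Big/\sum_{c\text{ clean at }v}|\phi_c| .$$
A child reached through a clean cell $c$ receives $x=\operatorname{sgn}(\phi_c)\xi_v$, where $\operatorname{sgn}0=1$. All other children receive $x=0$. By construction,
$$\sum_{e=vu}G^B_ex_u=x_v\qquad(v\in B).\tag{17}$$
Let $\gamma=4\phi$. Then $|x_v|\le\gamma^t$ in layer $t$. Indeed, inductively, (16) gives $|\xi_v|\le2\phi(\gamma^t+C\ell\phi\rho\,\gamma^{t-1})\le\gamma^{t+1}$.

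Put $\tau=\gamma^{t_*}$. We have $\gamma^2=\kappa^{-1+o(1)}$ and $t_*\sim\log d/\log\Delta$, so $\tau^2=d^{-1/a+o(1)}$. Summing geometric series over the layers,
$$\sum_{B^+}|x_v|\le2\tau d\Delta^{-4},\qquad\sum_{B^+}x_v^2\le2\tau^2d\Delta^{-4}.\tag{18}$$

Outside $B^+$, start with $\tau\chi$ and center it within each group. Add a constant on this part of each group so that the full group sum of $x$ is zero. Then rescale the centered part on one side so that $x$ has the same norm on both sides. By (18) and $|B^+|\le2d\Delta^{-4}$, the result satisfies $x_v=\tau(\chi_v+o(1))$ uniformly outside $B^+$.

Thus $X\in T^\perp$ and $\|X/\|X\|-X^\circ\|=o(1)$. Let $J_1,J_2$ project onto the coordinates outside $B$. The set $B$ occupies a vanishing fraction of each group and carries a vanishing fraction of $\|x\|_2^2$. Therefore
$$\|\hat\Pi_k(I-J_k)\|=o(1),\qquad k=1,2.\tag{19}$$
Moreover, $(\hat\Pi_k)_{vv}=\beta+(1+o(1))x_v^2/(\tau^2n)$. This is at most $2\beta$ outside $B$. It is also at most $2\beta$ in layer $t_*-1$, because $\gamma^2\ge16/\kappa$.

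*Step 3: parts (a) and (b).* Define
$$R=\sum_{v\in B}\ \sum_{c\text{ clean at }v}x_v\operatorname{sgn}(\phi_c)\,\xi_v\,\mathbf 1_c\in T .$$
Consider an edge with parent $v$ and child $u$. It lies in no clean cell of $u$. If its cell at $v$ is clean, then $R_e=x_vx_u$. Otherwise $R_e=x_u=0$. So $X-R$ vanishes on all edges meeting $B$. On the other edges its magnitude is at most $2\tau^2$. Lemma 2(a) and Schur's test give (a), with $\zeta=4\Delta\tau^2$.

The lateral cells of $R$ are annihilated by $\hat\Pi_1^\perp$. Its horizontal part is supported on slices in $B$, so by (19) it retains a $1-o(1)$ fraction of its norm. The root has at least $\kappa/2$ clean cells, and $\xi\ge\kappa^{-1/2}$ there. Its slice alone has squared norm at least $d/(2r)$. This proves (b).

*Step 4: the unrevealed edges.* Put $M=\hat E-G^B$. The cell sums and (17) state that
$$(I-J_1)M\hat\Pi_2=0,\qquad\hat\Pi_1M(I-J_2)=0.\tag{20}$$
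Let $Q_k=(\hat\Pi_kJ_k\hat\Pi_k)^+J_k$, where $+$ denotes the pseudoinverse. Then $Q_k\hat\Pi_k=\hat\Pi_k$ and $\hat\Pi_kQ_k=Q_k$. By (19), $\|Q_k-\hat\Pi_k\|=o(1)$.

The tensor $J_kQ_k$ is the orthogonal projector onto the range of $J_k\hat\Pi_k$. Its diagonal is at most $4\beta$. Let $T'$ be the tangent space of these two projectors on the subtensor outside $B$, and define
$$Z=MQ_2+Q_1^\top M-Q_1^\top MQ_2 .$$
By (20), $Z$ is supported on that subtensor, and $Z\in T'$. Also
$$Z\hat\Pi_2=M\hat\Pi_2,\qquad\hat\Pi_1Z=\hat\Pi_1M,\qquad\|Z-\hat E\|=o(1).$$

A horizontal vertex $i\notin B$ has at most $C\ell$ revealed edges, all going to layer $t_*-1$. Hence $\|(M\hat\Pi_2)_i\|_F\le(1+C\ell\phi\rho)\sqrt{2\beta}$. Also $\|(Q_1^\top)_i\|_F\le C\sqrt\beta$. The same holds for lateral vertices, so $\nu(Z)\le C$.

The entries outside $B$ are independent of the search. Lemma 1 provides $G'$, supported on the observed ones, with $P_{T'}G'=Z$ and $\|G'-Z\|=o(1)$. It satisfies $G'\hat\Pi_2=Z\hat\Pi_2$ and $\hat\Pi_1G'=\hat\Pi_1Z$. Thus $G=G^B+G'$ satisfies (c). ∎

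The next lemma will let us make the noise much smaller than the Lasso penalty.

**Lemma 5.** *With probability $1-o(1)$, some $W\in T$ satisfies $\|P_\Omega W-L-X^\circ\|=o(1)$ and $\|W\|_F\le d^{1+o(1)}$.*

*Proof.* As in (4), $\|p^{-1}P_\Omega L-L\|=o(1)$. For a cell $c$ of a horizontal vertex $i$, let $N_c$ count its edges, and let $S_c$ be the sum of $\chi_j$ over them. Let $W'$ equal $\chi_iS_c/\Delta$ throughout $c$. Since $\chi$ is balanced in each group, $\mathbb EP_\Omega W'=(1-p)X^\circ$.

The restrictions $V_c$ of $P_\Omega W'$ to these cells are independent, with $\|V_c\|^2=S_c^2N_c/\Delta^2$. By Cauchy–Schwarz, $\mathbb ES_c^2N_c\le C\rho^{-2}$. The same bound holds conditionally on any one entry being observed. Therefore
$$\Big\|\sum\mathbb EV_cV_c^\top\Big\|\le\frac{C\kappa}{\rho^2\Delta^2},\qquad\Big\|\sum\mathbb EV_c^\top V_c\Big\|\le\frac{Cnp}{\rho^2\Delta^2}.$$
The first sum is diagonal, and the second is bounded by its row sums. Both bounds are at most $C\Delta/\kappa^2$.

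Also $\mathbb E\max_c\|V_c\|^2\le\mathbb E\max_cN_c^3/\Delta^2\le C\Delta/\kappa^3$. Because $a<2$, the expectation form of (1) and Markov's inequality give $\|P_\Omega W'-X^\circ\|=o(1)$.

Take $W=p^{-1}L+W'$. The entries of $W'$ are at most 2 in magnitude by Lemma 2(a), which gives the Frobenius bound. ∎

**Theorem 3.** *Assume (14), and let $L$ be the tensor (15). With probability $1-o(1)$, noiseless TNN minimization recovers $L$ exactly, while*
$$\mathrm{Amp}=d^{1/a-1/2+o(1)}.$$
*On the same event, for each estimator there are arbitrarily small positive tuning parameters and noise tensors, depending on $\Omega$, such that every solution $\hat L$ satisfies the following.*

*(a) $l_2$-Con: $\|\Xi\|_F\le\varepsilon$ and $\|\hat L-L\|_F\ge d^{1/a-1/2-o(1)}\,\varepsilon/\sqrt p$.*

*(b) Lasso: $\|\Xi\|=o(\lambda)$ and $\|\hat L-L\|_F\ge d^{1/a-1/2-o(1)}\sqrt r\lambda/p$.*

*(c) Dantzig: $\|\Xi\|\le(1+1/\ell)\lambda$ and $\|\hat L-L\|_F\ge d^{1/a-1/2-o(1)}\sqrt r\lambda/p$.*

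*Proof.* Exact recovery and the upper bound for $a=1$ follow from (7). For $a>1$, apply Theorem 2 with $s\uparrow a$. The lower bound on $\mathrm{Amp}$ will follow from (a) and (2).

Fix a sample satisfying (3), (5) and Lemmas 4 and 5. Let $W\in T$ have $\|W\|_F\le d^{1+o(1)}$, and let $\lambda_0=\zeta d^{o(1)}$. Both are specified below. Put $H=X-R-\lambda_0W$. Since $a<2$, we have $\lambda_0\|W\|_F=o(\sqrt{d/r})$. Thus
$$\|\hat\Pi_1^\perp H\|_F\ge\tfrac13\sqrt{d/r}.\tag{21}$$

*Realizing $H$.* For $\eta>0$, let $A_\eta=L+\eta H_\eta$ solve the Lasso with
$$\lambda=\eta\lambda_0,\qquad\Xi=\eta(P_\Omega H+\lambda_0G).\tag{22}$$
We show that $H_\eta\to H$ as $\eta\downarrow0$, with $d$ fixed.

The difference quotients $F_\eta(H')=(\|L+\eta H'\|_\star-\|L\|_\star)/\eta$ decrease to $F(H')=\langle L,H'\rangle+\|P_{T^\perp}H'\|_\star$. Lemma 4(c) gives $F\ge\langle G,\cdot\rangle$, with equality at $H$. Comparing the objective values at $H_\eta$ and $H$,
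$$\tfrac12\|P_\Omega(H_\eta-H)\|_F^2+\lambda_0\big(F(H_\eta)-\langle G,H_\eta\rangle\big)\le\lambda_0\big(F_\eta(H)-F(H)\big)\to0 .$$
Also $F(H')\ge\langle G_0,H'\rangle+\frac12\|P_{T^\perp}H'\|_\star$. With (3), this shows that $H_\eta$ stays bounded.

Any limit point $H'$ satisfies $P_\Omega H'=P_\Omega H$ and $F(H')=\langle G,H'\rangle$. The only singular direction of $P_{T^\perp}G$ with value one is $X$. Hence $P_{T^\perp}H'=cX$ for some $c\ge0$. Then
$$0=\langle G-G_0,H'-H\rangle=(c-1)\langle G-G_0,X\rangle .$$
The last inner product is at least $\|X\|_\star/2$, so $c=1$. By (3), $H'=H$.

*All minimizers are far from $L$.* The subgradients $G_\eta=(Y-P_\Omega A_\eta)/(\eta\lambda_0)\in\partial\|A_\eta\|_\star$ converge to $G$. As a matrix, $G$ has $\kappa+1$ singular values equal to one, and the others are $o(1)$. So the projector $\Pi_\eta$ onto the top $\kappa+1$ left singular vectors of $G_\eta$ converges to $\hat\Pi_1$.

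For small $\eta$, every $A$ with $G_\eta\in\partial\|A\|_\star$ satisfies $\Pi_\eta^\perp A=0$. This includes $A_\eta$. By (21),
$$\|A-L\|_F\ge\|\Pi_\eta^\perp L\|_F=\eta\|\Pi_\eta^\perp H_\eta\|_F\ge\tfrac\eta4\sqrt{d/r}.\tag{23}$$

*Lasso.* Take $W$ from Lemma 5 and $\lambda_0=\ell\zeta$. Then
$$\|\Xi\|\le\eta\zeta+\lambda\|G-P_\Omega W\|=o(\lambda).$$
All Lasso solutions have the same residual, so all satisfy (23).

*$l_2$-Con.* Take $W=L/(2p)$ and $\lambda_0=8\zeta/\rho$. Use the noise (22) and $\varepsilon=\eta\lambda_0\|G_\eta\|_F\le\eta\lambda_0\sqrt d$. Since $\langle G,L\rangle=r$, (3) gives
$$\|G-P_\Omega W\|_F^2\le\|G\|_F^2-r/(2p).$$
As $\|G\|_F\le\sqrt d$, it follows that $\|G-P_\Omega W\|_F\le\|G\|_F-\rho\sqrt d/4$. Also $\|P_\Omega(X-R)\|_F\le\sqrt d\,\zeta$. Hence $\|\Xi\|_F<\varepsilon$ for small $\eta$.

The residual of $A_\eta$ maximizes $\langle G_\eta,\cdot\rangle$ among feasible residuals. Every feasible $A$ therefore satisfies
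$$\|A\|_\star\ge\langle G_\eta,A\rangle\ge\langle G_\eta,A_\eta\rangle=\|A_\eta\|_\star.\tag{24}$$
A minimizer attains equality. It thus has $G_\eta$ as a subgradient and satisfies (23).

*Dantzig.* Construct $A_\eta$ and $G_\eta$ with $W=0$ and $\lambda_0=\zeta$. Now set $\lambda=2\eta\ell\zeta$. Let $Z$ maximize $\langle G_\eta,Z\rangle$ over tensors supported on $\Omega$ with $\|Z\|\le\lambda$, and use the data $Y=P_\Omega A_\eta+Z$. For small $\eta$, the noise satisfies $\|\Xi\|\le\lambda+2\eta\zeta=(1+1/\ell)\lambda$. Again (24) holds, so every minimizer satisfies (23).

In each case, compare (23) with the benchmark, using $p=d^{-1+o(1)}$, $r=d^{o(1)}$ and $\zeta=d^{-1/a+o(1)}$. This gives the stated ratios. ∎

By (2), the exponents in (a)–(c) cannot be increased. The loss is caused by the convex relaxation: by (3), the ratio defining $\mathrm{Amp}$ is at most $\sqrt{4/3}$ along the tangent space.

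For example, take $r=1$, $d_3=\lceil e^{\sqrt{\log d}}\rceil$ and $N=dd_3\ell^3$. This sample size is within a polylogarithmic factor of the degrees of freedom, and noiseless recovery is exact. Nevertheless $\mathrm{Amp}=d^{1/2-o(1)}$.

## 5. CONCLUSION

For incoherent tensors, about $(\mu rd_3)^2d$ random entries remove the polynomial dependence on $d$ from the worst-case noise amplification of convex completion. In the regime (14), fewer entries lead to the sharp worst-case exponent $1/a-1/2$, even though noiseless recovery is exact. For $l_2$-Con and the Lasso, the lower bound holds under the usual tuning conditions. For the Dantzig selector it is proved only with $\|\Xi\|\le(1+1/\ell)\lambda$. Whether it persists under $\|\Xi\|\le\lambda$ remains open.
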